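# Attaining the Global Optimum of Random Access Networks With Local Channel State Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies multihop random access networks in which each terminal observes only its own current channels, drawn independently over time from an unknown distribution. Hu and Ribeiro gave a distributed algorithm that is nearly feasible and nearly optimal for an approximation of the design problem. We give algorithms that remove the approximation and both gaps. If the problem is feasible and rates have finite second moments, the time averages almost surely satisfy all constraints in the limit and attain the best utility possible with local channel knowledge. This holds for independent or reciprocal channels and, under strict feasibility, for arbitrary spatial dependence. Suppose that channels are independent, degrees and flows per terminal are bounded, and $r$-hop neighborhoods contain $O(r^d)$ terminals with $d>1$. Then the error per terminal after $t$ slots is at most $(\log t)^{-1/(d-1)+o(1)}$ with high probability, whatever the network size. Under the randomized gap exponential time hypothesis, no polynomial time algorithm has a better worst case exponent. A variant that uses only two-hop information attains the exponent $1/d$.**

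***Index Terms*—Cross-layer design, Gibbs sampling, local channel state information, random access.**

## I. Introduction

When fading is fast, a terminal cannot learn the channels of other terminals before they change. It must decide whether to transmit from local channel state information (CSI), and link capacities are then limited by collisions. Choosing admission rates, routes, powers and access rules in this setting is a nonconvex, infinite dimensional problem that depends on an unknown distribution.

Hu and Ribeiro [1] formulated this problem and replaced its value $\mathsf P$ by the value $\tilde{\mathsf P}\le\mathsf P$ of a decomposable approximation. Their main theorem assumes independent nonatomic channels, strict feasibility and a unique dual optimum. It states that dual descent with step $\epsilon$ meets the link constraints up to an unquantified gap $M(\epsilon)$ and yields utility $\tilde{\mathsf P}-O(\epsilon)$. The loss $\mathsf P-\tilde{\mathsf P}$ is not controlled, and reciprocal channels are left open. Our goal is to remove these limitations while keeping local messages and a small cost per slot.

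Several earlier results come close. Successive convex approximation finds local optima of joint routing and random access [2]. Neely [3] showed that globally optimal decisions based on local observations are mixtures of joint strategies, and gave an online algorithm to approach them. That algorithm assumes finite alphabets and network-wide feedback, and it searches a strategy set that is exponential in the number of terminals. Adaptive carrier sensing is optimal for static channels [4]. Its extension to fading [5] needs contention to be faster than the channel, which the present model excludes.

Guarantees that do not depend on network size have been obtained for static channels by graph partitioning [6], [7]. Lotfinezhad and Marbach [8] proposed to avoid partitions by periodically restarting carrier sensing. Their analysis covers lattices and tori and rests on mean field assumptions.

We take Neely's benchmark $\mathsf P^*\ge\mathsf P$ as the target (Section II) and combine dual descent with a distributed search over finite dictionaries of access rules (Section III). We prove feasibility, convergence to $\mathsf P^*$, and a rate that is uniform in the network size on graphs of polynomial growth (Section IV). One search follows the partitioning approach of [6]. The other is a restarted Gibbs sampler, which we analyze without requiring it to mix. That analysis builds on Holley's free energy method [9] and the local stationarity principle of Liu et al. [10]. A conditional lower bound and conclusions follow (Sections V and VI).

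## II. Problem Formulation

We use the model of [1]. There are $J$ terminals on a symmetric graph of maximum degree at most $\Delta$. Let $\mathcal N(i)$ be the neighbors of $i$, and let $\mathcal N_r(i)$ be the terminals within $r$ hops of $i$, including $i$. The interferers of link $(i,j)$ are $\mathcal M_i(j):=\mathcal N_1(j)\setminus\{i\}$. Fix $d>1$ and let $\kappa$ satisfy

$$|\mathcal N_r(i)|\le\kappa r^d\quad\text{for all } i \text{ and } r\ge1. \tag{1}$$

Every graph satisfies (1) with $\kappa=J$. Planar deployments with fixed range and bounded density satisfy it with $d=2$ and $\kappa$ independent of $J$.

The vectors $\mathbf h(t)$ of nonnegative channel gains are independent and identically distributed over slots. Terminal $i$ observes its outgoing gains $\mathbf h_i(t)$. A *rule* $\theta_i$ is a Borel map from $\mathbf h_i$ to an action. An action is either silence or transmission to one neighbor $j$ with power $p_{ij}\in[0,p_{ij}^{\max}]$. Let $q_{ij}$ indicate transmission to $j$, and let $q_i=\sum_jq_{ij}$. A *profile* $\theta=(\theta_i)$ delivers the rates and expends the powers

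$$s_{ij}(\theta,\mathbf h)=C_{ij}(h_{ij}p_{ij})\,q_{ij}\prod_{l\in\mathcal M_i(j)}(1-q_l),\qquad e_i(\theta,\mathbf h)=\sum_jp_{ij}q_{ij}. \tag{2}$$

The functions $C_{ij}$ are nonnegative and nondecreasing, and may be discontinuous. Write $\mathbf s(\theta)$ and $\mathbf e(\theta)$ for the expectations of (2), and put $\bar C_{ij}:=C_{ij}(h_{ij}p_{ij}^{\max})$.

### A. Optimal Operating Point

The vector $\mathbf x$ collects admission rates $a_i^k$, routing rates $r_{ij}^k$, link capacities $c_{ij}$ and power budgets $p_i$. Each lies in a compact nonnegative interval, which starts at zero except possibly for $a_i^k$. Let $\mathcal X$ be the set of such vectors with $\sum_kr_{ij}^k\le c_{ij}$. The intervals may depend on the flow $k$. At most $K$ flows can be admitted, sent or received at any one terminal, and the other flows are omitted there. The objective is

$$f(\mathbf x)=\sum_{i,k}U_i^k(a_i^k)-\sum_iV_i(p_i),$$

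with continuous concave $U_i^k$ and continuous convex $V_i$. For $\mathbf z=(\mathbf x,\mathbf s,\mathbf e)$, let $\mathbf g(\mathbf z)$ have the components

$$a_i^k-\sum_{j\in\mathcal N(i)}(r_{ij}^k-r_{ji}^k),\qquad c_{ij}-s_{ij},\qquad e_i-p_i, \tag{3}$$

where the first is omitted at the destination of flow $k$.

The value $\mathsf P$ of [1, eq. (7)] is the supremum of $f(\mathbf x)$ over $\mathbf x\in\mathcal X$ and profiles $\theta$ with $\mathbf g(\mathbf x,\mathbf s(\theta),\mathbf e(\theta))\le\mathbf 0$. Let $\mathcal C$ be the closed convex hull of the points $(\mathbf s(\theta),\mathbf e(\theta))$. We solve

$$\mathsf P^*=\max\{f(\mathbf x):\ \mathbf x\in\mathcal X,\ (\mathbf s,\mathbf e)\in\mathcal C,\ \mathbf g(\mathbf x,\mathbf s,\mathbf e)\le\mathbf 0\}. \tag{4}$$

Thus $\mathsf P^*\ge\mathsf P\ge\tilde{\mathsf P}$. The approximation in [1] requires $\sum_kr_{ij}^k\le1+\log c_{ij}$, which forces even unused links to have capacity at least $\exp(-1)$. It can therefore be infeasible when (4) is feasible.

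### B. Assumptions and Benchmark

We assume throughout that (4) is feasible. We also assume that a constant $B\ge1$ bounds all interval endpoints, $p_{ij}^{\max}$, $|U_i^k|$, $|V_i|$ and $(\mathbb E\bar C_{ij}^2)^{1/2}$. Constants in $O(\cdot)$ depend only on $\Delta,K,B,d,\kappa$ and the weight $w$ introduced in (11).

Three fading models are considered. All allow atoms.

- **(F1)** The vectors $\mathbf h_i$ are independent across terminals. This includes the model of [1].
- **(F2)** Channels are reciprocal, $h_{ij}=h_{ji}$, and independent across unordered pairs.
- **(F3)** The distribution of $\mathbf h$ is arbitrary, and (4) has a feasible point with $c_{ij}<s_{ij}$ and $e_i<p_i$ for all links and terminals.

Call a scheme *local* if it selects $\mathbf x(t)\in\mathcal X$ and a profile for slot $t$ using only information independent of $\mathbf h(t)$. This information may include common randomness and the whole past of the network. Let $\bar{\mathbf z}(t)=(\bar{\mathbf x}(t),\bar{\mathbf s}(t),\bar{\mathbf e}(t))$ be the average over the first $t$ slots of $\mathbf x$ and the realized values of (2). The following is the analogue of [3, Theorem 1].

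*Proposition 1:* For any local scheme, $\limsup_t f(\bar{\mathbf x}(t))\le\mathsf P^*$ almost surely on the event $\mathbf g(\bar{\mathbf z}(t))^+\to\mathbf 0$.

*Proof:* Given the past and the selected profile, the mean of (2) lies in $\mathcal C$. Deviations from these means are martingale differences with bounded second moments, so their averages vanish almost surely. Hence, on the stated event, $\bar{\mathbf z}(t)$ is bounded and all its limit points are feasible in (4). ∎

## III. Distributed Learning Algorithm

Terminals know $\Delta$, $d$ and the slot index. They need not know $J$, $\kappa$, $B$ or the fading distribution.

Time is divided into epochs. An epoch of *level* $n\ge3$ consists of $n^2$ frames of equal length. Its total length $T(n)$ is deterministic and is specified by the construction below. An epoch that starts after $t$ slots uses the largest $n$ with $T(n)\le\sqrt t$, or $n=3$ if there is none. Put $L=\lceil\log n\rceil$.

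### A. Dual Descent

Associate multipliers $\boldsymbol\Lambda=(\boldsymbol\lambda,\boldsymbol\mu,\boldsymbol\xi)$ with the three groups in (3), with $\lambda_i^k=0$ at destinations. Each epoch starts from $\boldsymbol\Lambda(1)=\mathbf 0$. Throughout frame $m$ the upper layers use

$$\mathbf x(m)\in\operatorname*{argmax}_{\mathbf x\in\mathcal X}\ f(\mathbf x)-\boldsymbol\Lambda(m)^T\mathbf g(\mathbf x,\mathbf 0,\mathbf 0). \tag{5}$$

This problem separates. Terminal $i$ maximizes $U_i^k(a_i^k)-\lambda_i^ka_i^k$ and $\xi_ip_i-V_i(p_i)$. For each outgoing link it maximizes $\sum_k(\lambda_i^k-\lambda_j^k)r_{ij}^k-\mu_{ij}c_{ij}$.

Let $\mathbf s(m)$ and $\mathbf e(m)$ be the realized frame averages of (2), and let $\mathbf g(m)=\mathbf g(\mathbf x(m),\mathbf s(m),\mathbf e(m))$. The update is

$$\boldsymbol\Lambda(m+1)=\Pi\big[\boldsymbol\Lambda(m)+\mathbf g(m)/n\big], \tag{6}$$

where $\Pi$ projects $\lambda_i^k$ and $\xi_i$ on $[0,L]$ and $\mu_{ij}$ on $[0,\infty)$. If $\mu_{ij}>L$, then (5) gives $c_{ij}=0$. Therefore

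$$\mu_{ij}(m)\le L+B\quad\text{for all } m. \tag{7}$$

During a frame, the medium access layer tries to maximize

$$H(\theta):=\boldsymbol\mu^T\mathbf s(\theta)-\boldsymbol\xi^T\mathbf e(\theta).$$

### B. Dictionaries of Rules

Powers are restricted to the grid $\{0,p_{ij}^{\max}/n,\dots,p_{ij}^{\max}\}$. Terminal $i$ selects its rule from a dictionary $\Theta_i$ of size at most $D$, and we write $\Theta=\prod_i\Theta_i$. There are two kinds of dictionary.

*Price rules* are used under (F1). For integers $\alpha_j,\beta,\xi\in\{0,\dots,n\}$, the rule takes the action that maximizes

$$\sum_jq_{ij}\big[\alpha_jC_{ij}(h_{ij}p_{ij})-\beta-\xi p_{ij}\big], \tag{8}$$

with ties broken in a fixed order. This is the physical layer rule of [1] on a grid. Here $D=(n+1)^{\Delta+2}$.

*Table rules* are used under (F2) and (F3). Let $Z_{ij}$ list the numbers $\lfloor n\min(y,n)\rfloor$ for $y=h_{ij}$, $y=C_{ij}(h_{ij}p)$ and $y=C_{ji}(h_{ij}p')$, where $p$ and $p'$ range over the grids of $(i,j)$ and $(j,i)$. Each of the $2n+3$ entries is nondecreasing in $h_{ij}$, so $Z_{ij}$ takes at most $4n^3$ values. A table rule is any map from $(Z_{ij})_j$ to grid actions. Here $\log D=(4n^3)^\Delta\log(1+\Delta(n+1))$.

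### C. Search for Access Rules

Terminals are silent in the first $N=\lceil n^2\log D\rceil$ slots of a frame and record their channels. Let $\hat s_{ij}(\theta)$ and $\hat e_i(\theta)$ be the averages of (2) over these samples. Set $\hat\mu_{ij}=\mu_{ij}$ if the sample mean of $\bar C_{ij}$ is at most $L$, and $\hat\mu_{ij}=0$ otherwise. Define

$$\hat H=\sum_j\hat H_j,\qquad \hat H_j(\theta)=\sum_{i\in\mathcal N(j)}\hat\mu_{ij}\hat s_{ij}(\theta)-\xi_j\hat e_j(\theta). \tag{9}$$

The term $\hat H_j$ depends only on the rules in $\mathcal N_1(j)$, and $|\hat H_j|\le A$ for some $A=O(\log^2n)$. The rest of the frame runs one of two searches.

*Block search.* There are $n$ subframes, indexed by $r=1,\dots,n$. In subframe $r$, terminals draw independent uniform labels. Terminal $i$ takes as its leader the terminal with the smallest label in $\mathcal N_r(i)$, as in [11]. Terminals with a common leader form a block $S$. The leader collects their data, maximizes $\sum_{j:\mathcal N_1(j)\subseteq S}\hat H_j$ by the recursion in Appendix B, and returns the rules.

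This work is allotted $T_0=\lceil\exp(n^{d-1}\log D\,\log^2n)\rceil$ silent slots. The rules are then used for $nT_0$ slots. A terminal that has not received a rule stays silent.

*Gibbs search.* At network setup, terminals are greedily assigned $\chi=\Delta^2+1$ colors so that any two within two hops differ. Put $b=n\log D$, and let $\pi(\theta)\propto\exp(b\hat H(\theta))$ on $\Theta$. A *sweep* visits the colors in order. At each visit, every terminal of that color redraws its rule from $\pi$ conditioned on all other rules.

The search starts from any fixed profile and makes $\tau=\lceil\exp(n^d\log D\,\log^4n)\rceil$ sweeps, each lasting $\chi N(D+1)$ slots. During a sweep, terminals transmit with the rules they held when it began.

### D. Message Passing

As a function of $\theta_i$ alone, $\hat H$ is a constant plus the sample average of (8), with $\xi=\xi_i$ and the sample dependent prices

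$$\alpha_j=\hat\mu_{ij}\prod_{l\in\mathcal M_i(j)}(1-q_l),\qquad \beta=\sum_{(l,j):\,i\in\mathcal M_l(j)}\hat\mu_{lj}C_{lj}(h_{lj}p_{lj})q_{lj}\prod_{l'\in\mathcal M_l(j)\setminus\{i\}}(1-q_{l'}). \tag{10}$$

Each receiver computes its part of (10) from its neighbors' reports and sends it back. A Gibbs update therefore takes $N$ slots to exchange prices and $ND$ slots to score the dictionary, at one rule and one sample per slot.

Block search floods data over at most $n$ hops at one number per link and slot. Its leaders perform one operation per slot. Updates (5) and (6) involve neighbors only.

Thus each link carries $O(1)$ numbers per slot, and no current CSI is exchanged. As in [1], control messages are not charged against link capacity. Since $T(n)\le\max(\sqrt t,T(3))$, both $n$ and $\log D$ are polylogarithmic in $t$. So is the work per terminal in slot $t$, counting scalar maximizations and evaluations of $C_{ij}$ as single operations.

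## IV. Feasibility and Optimality

For a weight $w\ge0$, we measure utility loss and constraint violation together by

$$\Gamma_w(\mathbf z):=\mathsf P^*-f(\mathbf x)+w\,\|\mathbf g(\mathbf z)^+\|_1. \tag{11}$$

Let $d'=d-1$ for block search and $d'=d$ for Gibbs search. Increase $d'$ by $3\Delta$ if table rules are used.

**Theorem 1:** Under the assumptions of Section II-B, run the algorithm with either search, using price rules under (F1) and table rules under (F2) or (F3). Fix $w\ge0$ and $0<\zeta<1/d'$. There is a constant $C_0$, depending only on $\Delta,K,B,d,\kappa,w,\zeta$, such that the following hold with $\delta(t):=C_0(\log t)^{-1/d'+\zeta}$.

**i) Feasibility of physical layer constraints.** On every sample path, for every link and all $t\ge2$,

$$\bar c_{ij}(t)\le\bar s_{ij}(t)+\delta(t). \tag{12}$$

In particular, the limiting feasibility gap is zero.

**ii) Feasibility of upper layer constraints.** The inequality $\sum_kr_{ij}^k\le c_{ij}$ holds in every slot, and $\mathbf g(\bar{\mathbf z}(t))^+\to\mathbf 0$ almost surely.

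**iii) Utility yield.** Almost surely, $f(\bar{\mathbf x}(t))\to\mathsf P^*$.

**iv) Convergence rate.** Under (F1) or (F2), for each $t\ge2$, with probability at least $1-\exp(-t^{1/4})$,

$$\Gamma_w(\bar{\mathbf z}(t))/J\le\delta(t). \tag{13}$$

Parts i)–iii) apply to every graph. Compared with [1, Theorem 1], they replace $M(\epsilon)$ by zero and $\tilde{\mathsf P}-O(\epsilon)$ by $\mathsf P^*$, which no local scheme can exceed. In the channel model of [1] they need neither strict feasibility nor a unique dual optimum. Part iv) is uniform over network sizes and fading distributions that share the stated constants.

These guarantees concern new algorithms, and they have a price. Convergence is logarithmic, the constants are large, and we do not claim bounded queues. The iteration of [1] may well be preferable over short horizons. Section V shows that logarithmic convergence is conditionally unavoidable when the target is the true optimum.

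### A. Proof of Theorem 1

The main task is to show that each frame nearly maximizes $H$. This takes three arguments:

- A1) The dictionaries contain a nearly optimal profile (Lemma 1).
- A2) The estimate $\hat H$ is uniformly close to $H$ (Lemma 2).
- A3) Both searches nearly maximize $\hat H$ in a time that does not involve $J$ (Lemma 3).

A standard drift argument, as in [12], then completes the proof.

*Lemma 1:* There are numbers $\eta_n\to0$ such that, for all $\boldsymbol\mu,\boldsymbol\xi\ge\mathbf 0$ and $(\mathbf s,\mathbf e)\in\mathcal C$,

$$\max_{\theta\in\Theta}H(\theta)\ge\boldsymbol\mu^T\mathbf s-\boldsymbol\xi^T\mathbf e-\eta_n\|(\boldsymbol\mu,\boldsymbol\xi)\|_\infty. \tag{14}$$

Under (F1) or (F2), $\eta_n=O(J/n)$.

*Proof:* See Appendix A. ∎

*Lemma 2:* If $L\ge2B$, then $\mathbb E\max_\Theta|\hat H-H|=O(JL/n)$, conditionally on the history before the frame.

*Proof:* As $\theta$ ranges over $\Theta$, there are at most $D^{\Delta+1}$ functions $s_{ij}(\theta,\cdot)$, and all lie between $0$ and $\bar C_{ij}$. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables [13] give

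$$\mathbb E\max_\Theta|\hat s_{ij}-s_{ij}|\le2\sqrt{\frac{2\log(2D^{\Delta+1})\,\mathbb E\bar C_{ij}^2}{N}}=O(1/n).$$

The same argument applies to $\hat e_i$. By Chebyshev's inequality, $\hat\mu_{ij}\ne\mu_{ij}$ with probability at most $1/N$. In that case the error of the link is $\mu_{ij}s_{ij}(\theta)\le\mu_{ij}B$. Sum over links and terminals, using (7) and $\xi_i\le L$. ∎

*Lemma 3:* There is $n_0=O(1)$ with the following property. For $n\ge n_0$ and any multipliers and samples, the average of $\mathbb E\hat H(\theta)$ over the profiles used by either search is at least $\max_\Theta\hat H-O(J\log^3n/n)$.

*Proof:* See Appendix B. ∎

**One frame.** Suppose that $n\ge n_0$ and $L\ge\max(2B,w)$. The profiles of a frame are used for equal times, and each is independent of the channels on which it is used. The silent phases occupy a fraction $O(1/n)$ of the frame, and $|H|=O(JL)$. Write $\mathbb E_m$ for expectation given the history before frame $m$. Lemmas 2 and 3 give

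$$\mathbb E_m\big[\boldsymbol\mu^T\mathbf s(m)-\boldsymbol\xi^T\mathbf e(m)\big]\ge\max_\Theta H-O(J\log^3n/n).$$

Combine this with (5) and (14). For every feasible point $\mathbf z^\circ$ of (4),

$$\begin{aligned}\mathbb E_m\big[f(\mathbf x(m))-\boldsymbol\Lambda(m)^T\mathbf g(m)\big]\ge{}& f(\mathbf x^\circ)-\boldsymbol\Lambda(m)^T\mathbf g(\mathbf z^\circ)\\&-\eta_n\|(\boldsymbol\mu,\boldsymbol\xi)\|_\infty-O(J\log^3n/n).\end{aligned} \tag{15}$$

Under (F1) or (F2), take $\mathbf z^\circ$ optimal and put $\rho_n=\log^3n/n$. Then (15) yields

$$\mathbb E_m\big[f(\mathbf x(m))-\boldsymbol\Lambda(m)^T\mathbf g(m)\big]\ge\mathsf P^*-O(J\rho_n). \tag{16}$$

Under (F3), let $\sigma>0$ be the smallest link or power slack of the point in that assumption, and put $\rho_n=\log^3n/n+\eta_n/\sigma$. If $\eta_n\le\sigma$, let $\mathbf z^\circ$ mix that point, with weight $\eta_n/\sigma$, and an optimal point. Then $-\boldsymbol\Lambda(m)^T\mathbf g(\mathbf z^\circ)\ge\eta_n\|(\boldsymbol\mu,\boldsymbol\xi)\|_1$, and concavity gives $f(\mathbf x^\circ)\ge\mathsf P^*-O(J\eta_n/\sigma)$. So (16) holds again.

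**One epoch.** Let $\mathbf z$ be the epoch average. Let $\boldsymbol\Lambda'$ equal $w$ where $\mathbf g(\mathbf z)$ is positive and zero elsewhere. Since $\Pi$ is nonexpansive and fixes $\boldsymbol\Lambda'$,

$$\|\boldsymbol\Lambda(m+1)-\boldsymbol\Lambda'\|^2\le\|\boldsymbol\Lambda(m)-\boldsymbol\Lambda'\|^2+\tfrac2n(\boldsymbol\Lambda(m)-\boldsymbol\Lambda')^T\mathbf g(m)+\tfrac1{n^2}\|\mathbf g(m)\|^2.$$

Summing over the $n^2$ frames gives, on every sample path,

$$w\|\mathbf g(\mathbf z)^+\|_1\le\frac1{n^2}\sum_m\boldsymbol\Lambda(m)^T\mathbf g(m)+\frac1{2n}\Big(\|\boldsymbol\Lambda'\|^2+\frac1{n^2}\sum_m\|\mathbf g(m)\|^2\Big).$$

The parenthesis has expectation $O(J)$. By (16) and concavity of $f$,

$$\mathbb E[\Gamma_w(\mathbf z)\mid\text{earlier epochs}]\le O(J\rho_n). \tag{17}$$

Because delivered rates are nonnegative, $|\Gamma_w|=O(J)$ at every possible time average. After enlarging the constant, (17) therefore also covers the levels excluded above, at which $\rho_n$ is bounded away from zero.

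**All epochs.** Let the epochs completed by time $t$ have lengths $T_\ell$ and averages $\mathbf z_\ell$. Every epoch begun by time $t$ has length $O(\sqrt t)$, so $\sum_\ell T_\ell^2=O(t^{3/2})$. Convexity of $\Gamma_w$ gives

$$\Gamma_w(\bar{\mathbf z}(t))\le\frac1t\sum_\ell T_\ell\,\Gamma_w(\mathbf z_\ell)+O(Jt^{-1/2}).$$

Let $n(u)$ be the level in slot $u$. By (17) and Azuma's inequality, with probability at least $1-\exp(-t^{1/4})$,

$$\frac{\Gamma_w(\bar{\mathbf z}(t))}{J}\le O\Big(\frac1t\sum_{u\le t}\rho_{n(u)}+t^{-1/8}\Big). \tag{18}$$

The right side tends to zero. By the Borel–Cantelli lemma, almost surely $\limsup_t\Gamma_w(\bar{\mathbf z}(t))\le0$ for all integers $w\ge0$. Since $f$ is bounded, letting $w$ grow proves ii). Taking $w=0$ and applying Proposition 1 proves iii).

The construction gives $\log T(n)=n^{d'+o(1)}$. An epoch that starts after $\sqrt t$ slots has $T(n+1)>t^{1/4}$, and hence $n\ge(\log t)^{1/d'-o(1)}$. Earlier epochs cover $O(\sqrt t)$ slots. Substitution in (18) proves iv).

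Finally, (6) implies $\mu_{ij}(m+1)\ge\mu_{ij}(m)+(c_{ij}(m)-s_{ij}(m))/n$. By (7), the epoch average of $c_{ij}-s_{ij}$ is at most $(L+B)/n$ on every sample path. Averaging over epochs in the same way proves i). ∎

## V. Limits on the Convergence Rate

Call a local scheme *efficient* if its first $t$ slots can be simulated in randomized time polynomial in $J$ and $t$. Such a scheme may compute centrally and know the fading distribution.

We use the following standard consequence of the randomized gap exponential time hypothesis (Gap-ETH) [14], [15], obtained through the linear size reductions of [16].

**(G)** There are constants $\Delta_0$ and $c>0$ such that no randomized algorithm running in time $O(2^{cv})$ estimates, within $cv$ and with probability $2/3$, the independence number of every $v$-vertex graph of degree at most $\Delta_0$.

Hardness of scheduling was derived from independent sets in [17]. Tight Gap-ETH bounds for geometric approximation schemes appear in [18], and edge subdivision is used for graphs of bounded growth in [19]. The next result adapts these ideas.

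**Theorem 2:** Fix $d>1$ and assume (G). There are constants $\Delta,K,B,\kappa$ such that no efficient scheme guarantees $\mathbb E\Gamma_1(\bar{\mathbf z}(t))\le J\varphi(t)$, with $\varphi(t)=o((\log t)^{-1/(d-1)})$, on all networks satisfying (1) and (F1) with these constants. This remains true if $\mathsf P^*$ is replaced by $\mathsf P$ in (11).

*Proof:* Let $F$ be a graph as in (G), with edge set $E$, and put $\ell=\lceil v^{1/(d-1)}\rceil$. Insert $2\ell$ vertices in every edge to obtain $F'$. Inserting two vertices in an edge raises the independence number by one [20], so

$$\operatorname{ind}(F')=\operatorname{ind}(F)+\ell|E|.$$

A ball of radius $r\le\ell$ in $F'$ contains at most one original vertex, and hence at most $1+2\Delta_0r$ vertices. The whole of $F'$ has at most $(1+\Delta_0)\ell v\le(1+\Delta_0)\ell^d$ vertices. So every ball of radius $r\ge1$ has at most $(1+2\Delta_0)r^d$ vertices.

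For each vertex $u$ of $F'$, create terminals $u$ and $u'$. Join $u'$ to $u$ and to the neighbors of $u$ in $F'$. The network satisfies (1) with $\kappa=2(1+2\Delta_0)$, and $J=O(\ell v)$.

Give each $u$ one flow to $u'$, confined to link $(u,u')$, with $U(a)=a$. Take $V_i=0$, $h_{ij}=1$, $C_{ij}(y)=\min(y,1)$, and all remaining intervals equal to $[0,1]$.

In any slot, the vertices $u$ whose links $(u,u')$ deliver data form an independent set of $F'$. Any independent set can be served at unit rate by a single profile. Thus $\mathsf P=\mathsf P^*=\operatorname{ind}(F')$.

Let $Y=\sum_u\bar s_{uu'}(t)$. From (3), $f(\bar{\mathbf x}(t))\le Y+\|\mathbf g(\bar{\mathbf z}(t))^+\|_1$. Hence

$$0\le\operatorname{ind}(F')-Y\le\Gamma_1(\bar{\mathbf z}(t)).$$

Simulate $t=\lceil2^{c'v}\rceil$ slots, with $c'>0$ small enough that this takes time $O(2^{cv})$. The supposed guarantee gives $J\varphi(t)=o(v)$. By Markov's inequality, $Y-\ell|E|$ is within $cv$ of $\operatorname{ind}(F)$ with probability tending to one. This contradicts (G). ∎

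Under (G), the exponent $1/(d-1)$ attained by block search under (F1) is therefore optimal.

## VI. Conclusion

We showed that random access networks with local CSI can be operated, in the ergodic limit, with no feasibility gap and at the best utility available to any local scheme. The result covers independent and reciprocal channels, as well as dependent channels under strict feasibility. For independent channels on graphs of polynomial growth, the rate does not depend on the network size and its exponent is optimal under randomized Gap-ETH. The best exponent for reciprocal channels remains open, as does the question of whether Gibbs search can match block search.

## Appendix A: Proof of Lemma 1

By homogeneity, assume that all weights lie in $[0,1]$. By the definition of $\mathcal C$, it suffices to compare $\max_\Theta H$ with $H(\theta)$ for an arbitrary profile $\theta$. Rounding a terminal's powers up to the grid lowers no delivered rate and costs at most $B/n$.

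**Independent terminals.** Fix all rules except $\theta_i$. The quantities in (10), with $\mu$ in place of $\hat\mu$, are independent of $\mathbf h_i$. Hence $H$ is a constant plus the expectation of (8), with $\alpha_j$ and $\beta$ equal to their means and $\xi=\xi_i$. These prices lie in $[0,Q]$, where $Q=\Delta(\Delta+1)B$.

Round the prices to multiples of $Q/n$. For every action, this changes (8) by at most $(Q/n)(1+B+\sum_j\bar C_{ij})$. Scaling the prices does not change the maximizer, so the grid maximizer of the rounded expression is a price rule. Substituting it for $\theta_i$ lowers $H$ by at most $O(1/n)$. Doing this for the terminals one at a time gives $\eta_n=O(J/n)$.

**Reciprocal channels.** First round all powers up to the grid. The lists $Z_{ij}$ and $Z_{ji}$ now determine each other, so both ends of an edge know its quantization cell. For each unordered edge, let $\psi_{ij}(z,\cdot)$ be the conditional quantile function of $h_{ij}$ given $Z_{ij}=z$. Draw independent uniform variables $\omega_{ij}=\omega_{ji}$, and set

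$$h'_{ij}=h'_{ji}=\psi_{ij}(Z_{ij},\omega_{ij}).$$

Since edges are independent, $\mathbf h'$ has the distribution of $\mathbf h$. It also lies in the same cells almost surely.

For fixed $\omega$, the map $\theta_i^\omega(\mathbf h_i):=\theta_i(\mathbf h_i')$ is a table rule. For each grid power $p$, equality of the cells gives

$$C_{ij}(h_{ij}p)\ge\min\{C_{ij}(h'_{ij}p),n\}-\frac1n\ge C_{ij}(h'_{ij}p)-\frac{1+C_{ij}(h'_{ij}p)^2}{n}.$$

The actions of $\theta^\omega$ on $\mathbf h$ equal those of $\theta$ on $\mathbf h'$, so collisions and powers agree. Thus $\mathbb E_\omega H(\theta^\omega)\ge H(\theta)-O(J/n)$, and some $\omega$ attains this bound.

**Arbitrary dependence.** Fix the weights, $\theta$ and $\varepsilon>0$. Round powers up to a fixed finite grid, at a cost of at most $\varepsilon J$. Each rule now has finitely many Borel level sets. Choose compact subsets of them with total probability at least $1-\varepsilon$.

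These compact sets are disjoint, so for large $n$ each quantization cell meets at most one of them. Hence some rule that is constant on cells agrees with $\theta_i$ with probability at least $1-\varepsilon$. By the Cauchy–Schwarz inequality, substituting these rules changes $H$ by $O(J\sqrt\varepsilon)$. Rounding up to the level $n$ grid costs a further $O(J/n)$.

It follows that $\max_\Theta H\to\sup_\theta H$ for each choice of weights. Both sides are Lipschitz in the weights, uniformly in $n$. The convergence is therefore uniform on the unit cube, and $\eta_n\to0$. ∎

## Appendix B: Proof of Lemma 3

Call two terminals *close* if they are within two hops. Only close terminals can appear in a common term $\hat H_j$. We first record a consequence of (1), proved by the ball growing method of [21].

*Lemma 4:* Let $S$ be a set of terminals and $M\ge1$ an integer.

a) In time polynomial in $|S|$, one can partition $S$ into blocks of size at most $M$ so that $O(|S|M^{-1/d}\log2M)$ close pairs are separated.

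b) If $|S|\le M$, then $S$ has an ordering in which $O(M^{1-1/d}\log2M)$ close pairs join any initial segment to the rest of $S$.

*Proof:* Work in the graph of close pairs on the unassigned terminals. Its degrees are at most $\Delta^2$. Pick a vertex and let $v_r$ be the size of its ball of radius $r$. Among radii with $v_r\le M$, choose one that minimizes $v_{r+1}/v_r$, and remove that ball as a block.

Let $R=\lfloor(M/\kappa)^{1/d}/2\rfloor$. If $R\ge1$, then $v_R\le M$ by (1). The chosen ratio is then at most $M^{1/R}=1+O(M^{-1/d}\log2M)$. If $R=0$, then $M=O(1)$ and the ratio is at most $\Delta^2+1$, so the same estimate holds. The removal separates at most $\Delta^2(v_{r+1}-v_r)$ pairs. Repeating and summing proves a).

For b), apply a) with block size $\lfloor M/2\rfloor$, order each block recursively, and concatenate. An initial segment splits at most one block. The bounds from successive levels have a geometric sum because $d>1$. ∎

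### A. Block Search

We first check that the leaders finish. To maximize over the rules of at most $M$ terminals, with all other rules fixed, partition them into pieces of size at most $\lfloor M/2\rfloor$ by Lemma 4. Enumerate the rules of the $O(M^{1-1/d}\log2M)$ terminals that belong to separated pairs. The remainders of the pieces share no term and can be optimized separately by recursion. A single terminal is optimized by scanning its dictionary.

The exponents again have a geometric sum, so the cost is $D^{O(M^{1-1/d}\log2M)}\operatorname{poly}(n,N)$. Blocks have at most $\kappa n^d$ terminals, which makes this $D^{O(n^{d-1}\log n)}$. Flooding takes $\operatorname{poly}(n,N)$ slots by (1). Both fit in $T_0$ slots once $n$ exceeds a constant.

Call $j$ *split* if $\mathcal N_1(j)$ is not contained in one block. The leaders jointly maximize the sum of the unsplit terms. Their profile is therefore within $2A$ times the number of split terminals of $\max\hat H$.

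If the smallest label in $\mathcal N_{r+1}(j)$ lies in $\mathcal N_{r-1}(j)$, then all of $\mathcal N_1(j)$ selects it. Hence

$$\Pr[j\text{ is split}]\le1-\frac{|\mathcal N_{r-1}(j)|}{|\mathcal N_{r+1}(j)|}\le\log\frac{|\mathcal N_{r+1}(j)|}{|\mathcal N_{r-1}(j)|}.$$

The sum over $r=1,\dots,n$ telescopes to at most $2\log(\kappa(n+1)^d)$. The average loss is $O(AJ\log n/n)=O(J\log^3n/n)$.

### B. Gibbs Search

For the analysis only, apply Lemma 4 to all terminals with $M=\lfloor n^d\rfloor$. For each block $S$, let $S^\circ=\{i:\mathcal N_2(i)\subseteq S\}$. Only $O(J\log n/n)$ terminals lie outside these interiors. Each interior has an ordering as in Lemma 4b), with bound $W=O(n^{d-1}\log n)$.

Let $\nu_u$ be the distribution of the profile after $u$ color updates, and let $\nu_u^S$ be its marginal on $S$. Let $G_i$ and $G_{S^\circ}$ be the kernels that redraw $\theta_i$ and $\theta_{S^\circ}$ from their conditional distributions under $\pi$. For $i\in S^\circ$, both kernels depend only on $\theta_S$, so they act on marginals on $S$.

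**Step 1: Block marginals move little.** Suppose that the update from $\nu_u$ to $\nu_{u+1}$ redraws color class $I$. By the chain rule for relative entropy,

$$\mathrm{KL}(\nu_u\|\pi)-\mathrm{KL}(\nu_{u+1}\|\pi)=\mathbb E_{\nu_u}\,\mathrm{KL}\big(\nu_u(\theta_I\mid\theta_{I^c})\,\big\|\,\pi(\theta_I\mid\theta_{I^c})\big).$$

No two members of $I$ are close, so the second argument is a product distribution. The right side is thus at least the sum over blocks of the corresponding conditional divergences for $\theta_{I\cap S}$.

The term for $S$ equals the divergence between the marginals of $\nu_u$ and $\nu_{u+1}$ on $(I\cap S)\cup I^c$, a set that contains $S$. By data processing and Pinsker's inequality, it is at least $\frac12\|\nu_u^S-\nu_{u+1}^S\|_1^2$. Since $\mathrm{KL}(\nu_0\|\pi)\le-\log\min\pi\le J(\log D+2bA)$,

$$\sum_u\sum_S\|\nu_u^S-\nu_{u+1}^S\|_1^2\le2J(\log D+2bA).$$

For a given sweep, let $\varepsilon_S$ be the sum of $\|\nu_u^S-\nu_{u+1}^S\|_1$ over its $\chi$ updates. There are at most $\chi\tau J$ pairs $(u,S)$, so the Cauchy–Schwarz inequality gives

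$$\frac1\tau\sum_{\text{sweeps}}\sum_S\varepsilon_S\le J\sqrt{2\chi(\log D+2bA)/\tau}. \tag{19}$$

Let $\nu$ be the distribution at the start of the sweep, and let $i\in S^\circ$. Just after the color of $i$ is updated, the marginal on $S$ is invariant under $G_i$ and lies within $\varepsilon_S$ of $\nu^S$. Kernels contract the $\ell_1$ norm, so

$$\|\nu^S-\nu^SG_i\|_1\le2\varepsilon_S. \tag{20}$$

**Step 2: Interiors are near conditional equilibrium.** We use a path argument based on cutwidth, as in [22]. Fix the rules $z$ on $S\setminus S^\circ$. For rules $y$ on $S^\circ$, put $\nu_z(y)=\nu^S(y,z)$. Let $\pi_z(y)$ be the conditional probability under $\pi$, and let $\phi=\nu_z/\pi_z$.

The ratio $(\nu_zG_i)/\pi_z$ does not depend on coordinate $i$. If $y$ and $y'$ differ only in that coordinate, the triangle inequality therefore gives

$$\min\{\pi_z(y),\pi_z(y')\}\,|\phi(y)-\phi(y')|\le\|\nu_z-\nu_zG_i\|_1. \tag{21}$$

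Now take any $y$ and $y'$. Let $y^k$ agree with $y'$ on the first $k$ terminals of the ordering and with $y$ on the rest. Let $\tilde y^k$ make the opposite choices.

A term $\hat H_j$ that does not involve both parts contributes equally to $\hat H(y)+\hat H(y')$ and to $\hat H(y^k)+\hat H(\tilde y^k)$. Only $O(W)$ terms involve both parts, since each close pair appears in at most $\Delta+1$ terms. Hence, for every $k$,

$$\pi_z(y)\pi_z(y')\le e^{O(bAW)}\pi_z(y^k)\pi_z(\tilde y^k)\le e^{O(bAW)}\pi_z(y^k).$$

Apply (21) along the path $y^0,y^1,\dots$ and sum over the at most $D^{2M}$ pairs $(y,y')$. This gives

$$\begin{aligned}\|\nu_z-\nu_zG_{S^\circ}\|_1&\le\sum_{y,y'}\pi_z(y)\pi_z(y')|\phi(y)-\phi(y')|\\&\le D^{2M}e^{O(bAW)}\sum_{i\in S^\circ}\|\nu_z-\nu_zG_i\|_1.\end{aligned}$$

Summing over $z$ and using (20) yields

$$\|\nu^S-\nu^SG_{S^\circ}\|_1\le\exp\big(O(n^d\log D\,\log^3n)\big)\,\varepsilon_S. \tag{22}$$

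**Step 3: Local equilibrium gives near optimality.** Let $R_S(\theta)$ be the largest increase in $\hat H$ obtainable by changing only the rules in $S^\circ$. It depends only on $\theta_S$ and lies in $[0,2AM]$.

A distribution proportional to $e^{b\hat H}$ on at most $D^{|S|}$ points satisfies

$$b\,\mathbb E\hat H+\text{entropy}=\log\sum e^{b\hat H}\ge b\max\hat H.$$

So the mean of $R_S$ under $\nu^SG_{S^\circ}$ is at most $|S|\log D/b=|S|/n$. By (22),

$$\mathbb E_\nu R_S\le|S|/n+\exp\big(O(n^d\log D\,\log^3n)\big)\,\varepsilon_S. \tag{23}$$

Let $\theta^*$ maximize $\hat H$. No term $\hat H_j$ involves two different interiors. Replacing $\theta$ by $\theta^*$ on all interiors thus raises $\hat H$ by at most $\sum_SR_S(\theta)$. Replacing each remaining rule raises it by at most $2A(\Delta+1)$. Therefore

$$\max\hat H-\hat H(\theta)\le\sum_SR_S(\theta)+O(AJ\log n/n).$$

Take expectations, average over sweeps, and use (19) and (23). The average loss is at most

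$$O(J\log^3n/n)+J\tau^{-1/2}\exp\big(O(n^d\log D\,\log^3n)\big).$$

Since $\log\tau\ge n^d\log D\,\log^4n$, the last term is at most $J/n$ once $n$ exceeds a constant. ∎
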